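# Sharp Thresholds for Hitting-Time Embeddings of Sparse Mixed-Membership Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-SLIM estimates memberships from an approximation to the discounted first hitting time $\mathbb E\,\alpha^{h_{ij}}$, and its guarantee assumes degrees at least of order $\log n$. We determine how far this idea extends to sparser networks. We work under the degree-corrected mixed membership model with fixed $K$, a positive definite mixing matrix, and edge probabilities of common order $d/n$, where $d\to\infty$ and $d=o(\log n)$. Tuning parameters are fixed, and closeness is symmetrized by the geometric mean. Let $\lambda_K$ be the smallest nonzero eigenvalue of the population transition matrix, assumed bounded away from zero. For the exact hitting-time matrix without regularization, consistency of the leading eigenspace has a sharp threshold at $\lambda_K=2/(\alpha+\sqrt{4-3\alpha^2})$. The best value is $\sqrt3/2$. This is also the best threshold among nonnegative combinations of transition powers with the diagonal deleted. Over all summable nonnegative weightings of walks by their length and pattern of revisits, the infimum is exactly $1/2$, and it becomes $1/(2\sqrt{1+\tau})$ with an integer regularizer $\tau$.

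## 1 Introduction

Many social and information networks are sparse, and their nodes often take part in several communities. The stochastic blockmodel [1] has been extended to unequal degrees [2] and to mixed memberships [3]. The degree-corrected mixed membership (DCMM) model [4] allows both. Spectral methods for it embed the nodes by the leading eigenvectors of a matrix and read the memberships from the embedding [4, 5].

Jing, Li, Ying and Yu [6] proposed to measure closeness in sparse networks by $\mathbb E\,\alpha^{h_{ij}}$, where $h_{ij}$ is the time at which a random walk from $i$ first reaches $j$. Their SLIM matrix approximates this quantity by a resolvent. Qing and Wang [7] carried the method to DCMM under the name Mixed-SLIM. They assume degrees at least of order $\log n$, and for fixed $\alpha$ their perturbation bound tends to zero only if the regularizer $\tau$ diverges.

Below degree $\log n$, degree-normalized matrices are disturbed by small trees. Hoffman, Kahle and Paquette [8] showed this for the normalized Laplacian of the giant component. Ducatez and Rivier [9] showed that pendant paths determine the spectral gap of the combinatorial Laplacian. The usual remedy is to add a regularizer, either of the order of the degree [10] or tuned through the Bethe Hessian [11, 12]. Discounted hitting times have been analyzed for geometric graphs by Hashimoto, Sun and Jaakkola [13]. We know of no threshold for their eigenvectors.

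In this paper we find that threshold, together with the limit of a large class of related methods. The model and conventions are those of the abstract, made precise in Section 3 and Assumption 1. Each closeness matrix has a critical value $\lambda_*$. If $\lambda_K$ stays above it, the leading eigenspace converges at rate $d^{-1/2}$, however slowly $d$ grows. If $\lambda_K$ stays below it and $d=o(\log n)$, even the leading $\sqrt n$ eigenvectors miss a population eigenvector. For $\tau=0$ the values are as follows.

| Closeness matrix | Critical value |
|---|---|
| Nonnegative sums of transition powers | $1$ |
| The same sums with the diagonal deleted | at best $\sqrt3/2$, attained |
| Exact discounted hitting times | $2/(\alpha+\sqrt{4-3\alpha^2})$ |
| All nonnegative walk weights of Section 3 | above $1/2$, with infimum $1/2$ |

Thus exact hitting times need neither a regularizer nor logarithmic degrees when the communities are strong, and we identify exactly how strong. The proof reduces the random graph to an extremal problem over all finite trees. A new inequality for trees then shows that large stars are extremal for hitting times.

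These lower bounds concern a class of spectral embeddings and are not information-theoretic. Methods with a growing regularizer [10], or with unnormalized path counts [14], lie outside the class and handle weaker communities.

## 2 Degree-corrected mixed membership model

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $B'$ for the transpose and $B_i$ for the $i$-th row. The diagonal part of $B$ is $\operatorname{diag}(B)$, and $I_U$ is the coordinate projection onto a set $U$. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. Leading eigenvectors are ranked by the absolute values of their eigenvalues.

We use two standard facts. If $0\le B\le\tilde B$, then $\|B\|\le\|\tilde B\|$. The norm of a symmetric matrix with nonnegative entries is its largest eigenvalue.

Node $i$ has a degree parameter $\theta_i>0$ and a probability vector $\pi_i$ on $K$ communities. It is pure if $\pi_i$ is a coordinate vector. Let $\Theta$ be the diagonal matrix of the $\theta_i$, let $\Pi$ have rows $\pi_i$, and let $P$ be a symmetric nonnegative $K\times K$ matrix with unit diagonal. Put
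$$\Omega=\Theta\Pi P\Pi'\Theta .$$
The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli$(\Omega_{ij})$ variables.

Let $\bar D$ be diagonal with entries $\bar d_i=\sum_j\Omega_{ij}$. When $\Omega$ has rank $K$, write
$$L_0=\bar D^{-1/2}\Omega\bar D^{-1/2}=X\Lambda X'.$$
Here $X=[\xi_1,\dots,\xi_K]$ has orthonormal columns, and $\Lambda$ holds the nonzero eigenvalues $1=\lambda_1\ge\dots\ge\lambda_K$.

## 3 Methodology

### 3.1 Closeness matrices and the algorithm

Fix $\tau\ge0$. For a graph $G$ with adjacency matrix $A$, degrees $d_i$ and degree matrix $D$, set $A_\tau=A+\tau I$ and $D_\tau=D+\tau I$, as in [7]. Define
$$Q=D_\tau^{-1}A_\tau,\qquad L=D_\tau^{-1/2}A_\tau D_\tau^{-1/2}.$$
When $\tau=0$, isolated nodes get zero rows and columns. In all cases $\|L\|\le1$.

A **walk weight** is a function $c\ge0$ on node sequences $w=(w_0,\dots,w_t)$, $t\ge1$, that depends only on $t$ and on which terms of $w$ coincide. Let $c_t$ be its value when all terms are distinct, and let $\bar c_t$ be its maximum at length $t$. We require $\sum_t t^2\bar c_t<\infty$ and $c_t>0$ for some $t$. Set
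$$f(x)=\sum_{t\ge1}c_tx^t,\qquad F_{ij}=\sum_{w:\,i\to j}c(w)\prod_{r=1}^{t}Q_{w_{r-1}w_r},\qquad M(G)_{ij}=\sqrt{F_{ij}F_{ji}} .$$
For the observed network we write $\hat M$ and $\hat L$. Three examples matter most. Let $\alpha=e^{-\gamma}\in(0,1)$ and $W=(I-\alpha Q)^{-1}$.

* **Hitting times.** Take $c(w)=\alpha^t\mathbf 1\{w_t\notin\{w_0,\dots,w_{t-1}\}\}$. The diagonal of $F$ is zero, and $F_{ij}=\mathbb E\,\alpha^{h_{ij}}$ for $i\ne j$. Splitting a walk at its first visit to $j$ gives $F_{ij}=W_{ij}/W_{jj}$, so one matrix inversion suffices. Ratios of this type also appear in Chebotarev's walk distances [15].
* **Sums with deleted diagonal.** Take $c(w)=c_t\mathbf 1\{w_t\ne w_0\}$. Then $M=f(L)-\operatorname{diag}(f(L))$. The choices $c_t=\alpha^t$ and $c_t=\alpha^t\mathbf 1\{t\le T\}$ are the weights of Mixed-SLIM and of its truncated version.
* **Plain sums.** Take $c(w)=c_t$. Then $M=f(L)$.

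**Remark 1.** References [6, 7] use the arithmetic mean $(W+W')/2$. On a star with $k$ leaves, that matrix has norm at least $\alpha\sqrt k/(2+2\tau)$, with or without its diagonal. By Lemma 5 below, its norm diverges in probability for fixed $\alpha,\tau$ in our sparse regime. This is why we use the geometric mean.

Memberships are estimated in three steps.

1. Let $\hat X$ hold the $K$ leading eigenvectors of $\hat M$. Scale its nonzero rows to unit length to get $\hat X^*$.
2. Let $\hat V$ minimize $\mathcal L_n(\hat X^*,S)=n^{-1}\sum_i\min_k\|\hat X^*_i-S_k\|$ over $K\times K$ matrices $S$ with rows in the unit ball.
3. Let $\hat J$ be diagonal with $\hat J_{kk}=|\hat V_k\hat X'\hat L\hat X\hat V_k'|^{1/2}$. Set $\hat Y=\max(0,\hat X^*\hat V^{-1}\hat J)$ and $\hat\pi_i=\hat Y_i/\|\hat Y_i\|_1$. Use the uniform vector whenever this is undefined.

Steps 1 and 2 follow [5, 7]. The factor $\hat J$ restores the scales lost in row normalization, in the manner of [4].

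### 3.2 Choice of tuning parameters

Both $c$ and $\tau$ are fixed as $n$ grows. For hitting times with $\tau=0$, Theorem 3 shows that $\gamma=\frac12\log3$ gives the widest range of consistency. The choice of $\tau$ proportional to the average degree, used in the experiments of [7], is outside our scope.

## 4 Theoretical results

**Assumption 1.** The number $K$ is fixed, $P$ is positive definite, and $\Pi$ has rank $K$. For a constant $C_0$ and a sequence $d=d_n\to\infty$, we have $\lambda_K\ge1/C_0$ and
$$d/n\le\Omega_{ij}\le C_0d/n\le1\quad\text{for all }i,j.$$

Define
$$s=\sup_{\mathcal T\text{ a finite tree}}\|M(\mathcal T)\|,\qquad \lambda_*=\max\{\lambda\in[0,1]:f(\lambda)\le s\}.$$
Thus $s=f(\lambda_*)$ whenever $\lambda_*<1$. For plain sums, $s=f(1)$ and $\lambda_*=1$. The first lemma identifies $s$ as the size of the noise.

**Lemma 1.** Under Assumption 1, $\|\hat M-f(L_0)\|\le s+o_P(1)$. If also $d=o(\log n)$, this norm converges to $s$ in probability.

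Although the noise does not vanish, it is almost orthogonal to the signal. This produces a sharp transition.

**Theorem 1.** Let Assumption 1 hold, and fix $\varepsilon>0$.

(i) If $\lambda_K\ge\lambda_*+\varepsilon$, then $\|\hat X\hat O-X\|_F=O_P(d^{-1/2})$ for some orthogonal $\hat O$.

(ii) If $\lambda_K\le\lambda_*-\varepsilon$ and $d=o(\log n)$, then the projection of $\xi_K$ onto the span of the $\lfloor\sqrt n\rfloor$ leading eigenvectors of $\hat M$ has norm $O_P(d^{-1/2})$.

To pass to memberships we use a finite-sample form of the K-medians conditions in [5, 7]. Let $X^*$ be $X$ with its rows scaled to unit length.

**Assumption 2.** Each community $k$ has a pure node, whose row in $X^*$ is denoted $V_k$. For a constant $\kappa>0$, the least singular value of $V$ is at least $\kappa$, and
$$\mathcal L_n(X^*,S)-\mathcal L_n(X^*,V)\ge\kappa\min_{\Sigma\text{ a permutation matrix}}\|\Sigma S-V\|_F$$
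for every $S$ with rows in the unit ball.

**Theorem 2.** Let Assumption 1 hold.

(i) Under Assumption 2 and the hypothesis of Theorem 1(i), $n^{-1/2}\|\hat\Pi-\Pi\|_F=O_P(d^{-1/2})$ after relabeling the communities.

(ii) Take two equal communities of pure nodes, equal $\theta_i$, and fixed $P$. Suppose that $\lambda_2<\lambda_*<1$ and $d=o(\log n)$. Let $g$ be a map from the unit disc to probability vectors, possibly depending on $A$, with Lipschitz constant $O_P(1)$. Then
$$n^{-1}\sum_i\|g(\hat X^*_i)-\pi_i\|_1\ge1-o_P(1).$$

The rate in (i) has the order of the minimax bound that Jin and Ke [16] proved for their class of DCMM models. The error in (ii) is that of a constant guess.

It remains to compute $\lambda_*$. On a tree, the Bethe Hessian [12] is positive semidefinite, which means $L\preceq\lambda I+(\lambda^{-1}-\lambda)D^{-1}$ for $\tau=0$ and $0<\lambda<1$. Our key lemma replaces the inverse degree of each node by the mean inverse degree of its neighbors. That mean is the two-step return probability.

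**Lemma 2.** Let $\tau=0$. For every finite tree and every $\lambda\in(0,1)$,
$$L\preceq\lambda I+(\lambda^{-1}-\lambda)\operatorname{diag}(L^2).$$

The next three theorems are the main results.

**Theorem 3.** For hitting times with $\tau=0$,
$$\lambda_*=\lambda_H(\alpha):=\frac{2}{\alpha+\sqrt{4-3\alpha^2}}<1 .$$
The minimum over $\alpha$ is $\sqrt3/2$, attained only at $\alpha=1/\sqrt3$. For $\tau>0$ we have $\lambda_*\le(1+(1-\alpha)\tau)^{-1/2}$.

**Theorem 4.** Consider sums with deleted diagonal, with $\tau=0$.

(i) If $f(x)$ is proportional to $x+\beta x^2$ with $\beta>0$, then $\lambda_*+\beta\lambda_*^2=(\beta+\sqrt{\beta^2+4})/2$.

(ii) For every choice of the weights $c_t\ge0$, we have $\lambda_*\ge\sqrt3/2$. Equality holds exactly when $f(x)$ is proportional to $x+\frac2{\sqrt3}x^2$.

(iii) If $c_t=\alpha^t$ for all $t$, then $\lambda_H(\alpha)<\lambda_*<1$ and
$$\alpha(1-\alpha\lambda_*)^2\le\lambda_*^{-1}-\lambda_*\le\frac{\alpha(1-\alpha\lambda_*)^2}{1-\alpha^3\lambda_*}.$$

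**Theorem 5.** For $\tau\ge0$, let $\rho_\tau=\max_{k=2,3,\dots}\sqrt{k-1}/(k+\tau)$. Every walk weight has $\lambda_*>\rho_\tau$, and the infimum of $\lambda_*$ over walk weights equals $\rho_\tau$. For integer $\tau$, $\rho_\tau=1/(2\sqrt{1+\tau})$.

**Remark 2.** Discarding small components does not remove these barriers. Suppose that Assumption 1 holds, $d=o(\log n)$, and $\lambda_K$ stays a fixed distance below the relevant bound $\lambda_H(\alpha)$, $\sqrt3/2$ or $\rho_\tau$. Then the conclusion of Theorem 1(ii) also holds for the eigenvectors computed on the largest component and extended by zero.

## 5 Numerical Results

The table evaluates Theorems 3 and 4 at $\tau=0$. It reports asymptotic thresholds, not simulations. The first row uses the default $\gamma$ of [7].

| $\gamma$ | Hitting times | Deleted diagonal, $T=2$ | Deleted diagonal, $T=\infty$ |
|---|---|---|---|
| $0.25$ | $0.887$ | $0.871$ | between $0.954$ and $0.979$ |
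| $\frac12\log3$ | $0.866$ | $0.881$ | between $0.926$ and $0.942$ |
| $1$ | $0.884$ | $0.902$ | between $0.919$ and $0.924$ |

For two equal pure communities with edge probabilities $p$ within and $q$ between, $\lambda_2=(p-q)/(p+q)$. The barriers $\sqrt3/2$ and $1/2$ correspond to $p/q=7+4\sqrt3$ and $p/q=3$.

## 6 Discussion

Under Assumption 1 with $d=o(\log n)$, the performance of a geometrically symmetrized walk closeness is decided by one extremal constant over trees. Without regularization, replacing exact hitting times by the resolvent strictly raises the threshold for every $\alpha$. No nonnegative walk weight brings it down to $1/2$.

Several questions remain. We have only bounded the hitting-time threshold for $\tau>0$, and Theorem 4(iii) leaves a small interval. Our lower bounds do not cover signed weights or $d$ of order $\log n$. Theorem 2(ii) does not exclude a procedure that magnifies vanishing differences between rows of $\hat X^*$.

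## Supplementary information: proofs

Constants may depend on $K$, $C_0$, $\tau$, $\varepsilon$, $\kappa$ and the walk weight. Put $\bar c=\sum_t\bar c_t$. Define $N$ in the same way as $F$, with $L$ in place of $Q$. The degree factors telescope along a walk, so $M_{ij}=\sqrt{N_{ij}N_{ji}}$. Since $N\le\sum_t\bar c_tL^t$ and $M\le(N+N')/2$, both matrices have norm at most $\bar c$.

### S1. Reduction to forests

Assumption 1 is in force in S1–S3. Separating the nodes of atypical degree is a standard device [17]. We use one concentration result, the case $r=1$ of [10, Theorem 2.1].

> Let a graph have independent edges with probabilities $p_{ij}$, and let $d_+=n\max p_{ij}$. The following holds with probability at least $1-1/n$. Delete the edges incident to any set of at most $10n/d_+$ nodes. If the resulting adjacency matrix $\tilde A$ has maximum degree $\tilde d$, then $\|\tilde A-\mathbb EA\|\le C(\sqrt{d_+}+\tilde d^{1/2})$.

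Call node $i$ *low* if $d_i<d/4$ and *high* if $d_i>8C_0d$. Such nodes are *bad*, and the others are *good*. An edge, or a step of a walk, is bad if it has a bad endpoint. Let $U$ consist of the bad nodes and their neighbors. With $I_g$ the projection onto the good nodes, put
$$L_g=I_g\hat LI_g,\qquad L_b=\hat L-L_g=I_UL_bI_U .$$

**Lemma 3.** With probability tending to one, the bad edges form a forest. Moreover $|U|=o_P(n/d)$, and
$$\|L_g-L_0\|+\|I_UL_0\|+\|I_UL_g\|=O_P(d^{-1/2}).$$

*Proof.* A $k$-cycle of bad edges has at least $k/2$ bad nodes. It therefore contains a set $H$ of $m\ge k/4$ nodes that are all low or all high.

Fix the cycle and $H$. Let $\nu$ count the edges outside the cycle that meet $H$. This is a sum of independent indicators, independent of the cycle edges, and
$$m(d-3)/2\le\mathbb E\nu\le C_0md .$$
If all of $H$ is low, then $\nu<md/4$. If all of $H$ is high, then $\nu\ge4C_0md-m\ge3C_0md$. By Chernoff's inequality, each event has probability at most $e^{-c_0md}$ for large $d$, where $c_0>0$ is a constant. The probability that a bad cycle exists is thus at most
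$$\sum_{k\ge3}(C_0d)^k\,2^{k+1}e^{-c_0kd/4}\to0 .$$

After decreasing $c_0$, a given node is bad with probability at most $e^{-c_0d}$, even conditionally on one incident edge. So $\mathbb E|U|\le n(1+C_0d)e^{-c_0d}=o(n/d)$. The entries of $L_0$ are at most $C_0/n$, whence $\|I_UL_0\|\le C_0\sqrt{|U|/n}$.

Deleting the bad edges and applying the quoted theorem gives $\|I_g(A_\tau-\Omega)I_g\|=O_P(\sqrt d)$. Let $\Psi$ be diagonal, with entries $\sqrt{\bar d_i/(d_i+\tau)}$ at good nodes and $0$ at bad nodes. Then $\|L_g-\Psi L_0\Psi\|=O_P(d^{-1/2})$ and $\|\Psi\|\le2\sqrt{C_0}$. Every node satisfies $|\Psi_{ii}-1|\le4(|d_i-\bar d_i|+\tau)/d$, so
$$\mathbb E\|(\Psi-I)L_0\|_F^2\le\frac{C_0^2}{n}\sum_i\mathbb E(\Psi_{ii}-1)^2=O(1/d).$$
This bounds $\|L_g-L_0\|$. The bound on $\|I_UL_g\|$ follows by the triangle inequality. ∎

**Lemma 4.** Let $Z=I_U\hat MI_U$. Then
$$\|\hat M-f(L_0)-Z\|=O_P(d^{-1/2}),\qquad\|Z\|\le s+o_P(1).$$

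*Proof.* Write $N=N_g+N_b+R$. Here $N_g$ collects the self-avoiding walks with only good steps, $N_b$ collects the walks with only bad steps, and $R$ collects the rest. The matrix $N_g$ is symmetric. Define
$$R_1=\sum_t\bar c_t\sum_{0\le a<b\le t}L_g^a\operatorname{diag}(L_g^{b-a})L_g^{t-b},$$
$$R_2=\sum_t\bar c_t\sum_{a=0}^{t-2}\hat L^a(L_gL_b+L_bL_g)\hat L^{t-2-a}.$$
The first matrix dominates the good walks that repeat a node. The second dominates the walks with steps of both kinds. Hence
$$0\le f(L_g)-N_g\le R_1,\qquad0\le R\le R_1+R_2 .$$

We have $(L_g)_{ii}\le4\tau/d$, and for $\ell\ge2$,
$$(L_g^\ell)_{ii}\le\|L_ge_i\|^2\le4/d+(4\tau/d)^2 .$$
Thus $\|R_1\|=O(1/d)$. Since $\|L_bL_g\|\le\|I_UL_g\|$, we also have $\|R_2\|=O_P(d^{-1/2})$. Finally, $\|f(L_g)-f(L_0)\|\le\sum_ttc_t\|L_g-L_0\|$ and $\|I_Uf(L_g)\|\le\bar c\|I_UL_g\|$. Together these give
$$\|N_g-f(L_0)\|+\|I_UN_g\|+\|R\|=O_P(d^{-1/2}).\tag{1}$$

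Outside $U\times U$, both $N_b$ and $N_b'$ vanish. There, $N_g\le\hat M\le N_g+(R+R')/2$. Therefore
$$0\le(\hat M-Z)-(N_g-I_UN_gI_U)\le(R+R')/2,$$
and (1) proves the first claim.

On $U\times U$ we have $N=N_b+E$, where $E=I_U(N_g+R)I_U$ has norm $O_P(d^{-1/2})$. For nonnegative numbers and $0<\eta<1$,
$$\sqrt{(a_1+b_1)(a_2+b_2)}\le\sqrt{a_1a_2}+\eta(a_1+a_2)+(b_1+b_2)/\eta .$$
Taking $\eta=d^{-1/4}$ gives $\|Z\|\le\|M_b\|+O_P(d^{-1/4})$, where $(M_b)_{ij}=\sqrt{(N_b)_{ij}(N_b)_{ji}}$.

Suppose the bad edges form a forest on $U$. Attach new leaves until every node of $U$ has its original degree, and call the resulting forest $G^+$. Each walk counted by $N_b$ occurs in $G^+$ with the same contribution. So $\|M_b\|\le\|M(G^+)\|\le s$. ∎

**Lemma 5.** Let $d=o(\log n)$, and fix a rooted tree $\mathcal T$. With probability tending to one:

(a) at least $n^{3/4}$ components are copies of $\mathcal T$;

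(b) the largest component contains at least $n^{3/4}$ disjoint induced copies of $\mathcal T$, each with exactly one outgoing edge, which leaves from its root.

*Proof.* If $\mathcal T$ has $m$ nodes, the count in (a) has mean at least
$$\binom nm(d/n)^{m-1}(1-C_0d/n)^{mn}=n^{1-o(1)}.$$
Changing one edge changes the count by at most two. By the Efron–Stein inequality the variance is $O(nd)$, and Chebyshev's inequality proves (a).

For (b), expose the graph on half of the nodes. Comparison with an Erdős–Rényi graph shows that, with probability tending to one, it has a component $\mathcal C$ of size at least $n/3$. By the same comparison the whole graph has a component of size $n-o_P(n)$, which must contain $\mathcal C$.

Count the copies of $\mathcal T$ in the other half whose only outgoing edge joins the root to $\mathcal C$. They are components of that half, so they are disjoint. Their conditional mean is again at least $n^{1-o(1)}$, and the same variance bound applies. ∎

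### S2. Proofs of Lemma 1 and Theorem 1

Lemma 4 gives the upper bound in Lemma 1. If $d=o(\log n)$, Lemma 5(a) shows that for each fixed $\zeta>0$, with probability tending to one,
$$\hat M\text{ has at least }\sqrt n\text{ eigenvalues above }s-\zeta.\tag{2}$$
Since $f(L_0)$ has rank $K$, Weyl's inequality gives the lower bound.

By Lemma 3, $\|I_UX\|\le\|I_UL_0\|/\lambda_K=O_P(d^{-1/2})$. Lemma 4 then gives
$$\|\hat M-\tilde M\|=O_P(d^{-1/2}),\qquad\tilde M=Xf(\Lambda)X'+(I-XX')Z(I-XX').\tag{3}$$
The matrix $\tilde M$ has eigenpairs $(f(\lambda_k),\xi_k)$. Its other eigenvalues are at most $s+o_P(1)$ in absolute value.

In case (i), $f(\lambda_K)-s\ge f(\lambda_*+\varepsilon)-f(\lambda_*)>0$, and the Davis–Kahan theorem proves the claim.

In case (ii), choose a constant $\zeta>0$ with $f(\lambda_K)\le s-2\zeta$. By (2), each of the $\lfloor\sqrt n\rfloor$ leading eigenvalues is at distance at least $\zeta$ from $f(\lambda_K)$. The projection of $\xi_K$ therefore has norm at most $\zeta^{-1}\|(\hat M-f(\lambda_K)I)\xi_K\|$, which is $O_P(d^{-1/2})$ by (3). ∎

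### S3. Proof of Theorem 2

(i) We first check that the algorithm is exact on population quantities. The column space of $L_0$ gives $X=\bar D^{-1/2}\Theta\Pi B$ for an invertible $B$, and then $B\Lambda B'=P$. Thus $V_k=B_k/\|B_k\|$. Let $J$ be diagonal with $J_{kk}=(V_k\Lambda V_k')^{1/2}$. Since $P_{kk}=1$, we get $J_{kk}=1/\|B_k\|$ and $V=JB$.

Consequently $Y_i:=X_i^*V^{-1}J=X_i^*B^{-1}$ is a positive multiple of $\pi_i$. Also $\sqrt{\lambda_K}\le J_{kk}\le1$ and $\|V\|\le\sqrt K$, so $\|Y_i\|_1\ge\sqrt{\lambda_K/K}$.

The algorithm is invariant under rotations of $\hat X$, so we may take $\hat O=I$. Since
$$\|X_i\|^2\ge\xi_1(i)^2=\frac{\bar d_i}{\sum_j\bar d_j}\ge\frac1{C_0n},$$
we have
$$e_n:=n^{-1/2}\|\hat X^*-X^*\|_F\le2\sqrt{C_0}\,\|\hat X-X\|_F=O_P(d^{-1/2}).$$
The losses $\mathcal L_n(\hat X^*,\cdot)$ and $\mathcal L_n(X^*,\cdot)$ differ by at most $e_n$. Assumption 2 therefore gives $\|\hat V-V\|_F\le2e_n/\kappa$ after relabeling.

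Lemma 3 gives $\|X'\hat LX-\Lambda\|=O_P(d^{-1/2})$. It follows that $\|\hat J-J\|$ and $n^{-1/2}\|\hat Y-Y\|_F$ have the same order. To finish, use $\|\hat\pi_i-\pi_i\|_1\le2\|\hat Y_i-Y_i\|_1/\|Y_i\|_1$.

(ii) Let $(\hat\mu_k,\hat\eta_k)$, $k=1,2$, be the leading eigenpairs. Here $f(1)>s>f(\lambda_2)$. By (3) we may choose the sign so that $\|\hat\eta_1-\xi_1\|=o_P(1)$, where $\xi_1=\mathbf 1/\sqrt n$.

Orthogonality to $\hat\eta_1$ and Theorem 1(ii) give $\|X'\hat\eta_2\|=o_P(1)$. Lemma 4 then yields $\|\hat\mu_2\hat\eta_2-Z\hat\eta_2\|=o_P(1)$. By (2), $|\hat\mu_2|\ge s/2$ with probability tending to one. Hence the part of $\hat\eta_2$ outside $U$ has norm $o_P(1)$.

Since $|U|=o_P(n)$, we obtain $n^{-1}\sum_i\|\hat X_i^*-(1,0)\|=o_P(1)$. So the estimates are on average within $o_P(1)$ of the single vector $g(1,0)$. By the triangle inequality, any single vector has mean $\ell_1$ error at least $1$ on two equal pure communities. ∎

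### S4. Proof of Lemma 2

We may assume that the tree has an edge. Root it at $o$. Let $p(i)$ be the parent of $i$ and $C(i)$ its set of children. We use the following bound twice. If $i\ne o$ has $m=d_i-1\ge1$ children, then $(a+b)^2\le d_i(a^2/m+b^2)$, and so
$$\frac1{d_i}\sum_{j\in C(i)}(a+b_j)^2\le a^2+\sum_{j\in C(i)}b_j^2.\tag{4}$$
For a leaf, (4) is trivial.

Put $\delta=\lambda^{-1}-\lambda$. Testing the claim on $D^{1/2}x$, we must show that
$$q(x):=\lambda x'Dx-x'Ax+\delta\sum_i\frac1{d_i}\sum_{j\sim i}x_j^2\ge0 .$$
Let $g_i=x_{p(i)}-\lambda x_i$ for $i\ne o$. Expanding edge by edge,
$$\lambda^{-1}\sum_{i\ne o}g_i^2=\lambda x'Dx-x'Ax+\delta\sum_{i\ne o}x_{p(i)}^2 .$$
Substitute this into $q$ and drop the nonnegative term $i=o$ from the last sum in $q$. This gives
$$q(x)\ge\lambda^{-1}\sum_{i\ne o}g_i^2-\delta\sum_{i\ne o}\frac1{d_i}\sum_{j\in C(i)}\big(x_{p(i)}^2-x_j^2\big).\tag{5}$$

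For real $y,z$ we have the identity
$$(y-\lambda^2z)^2-(1-\lambda^4)(y^2-z^2)=(\lambda^2y-z)^2 .$$
With $y=x_{p(i)}$ and $z=x_j$, we have $y-\lambda^2z=g_i+\lambda g_j$. By (4), the double sum in (5) is therefore at most
$$\frac1{1-\lambda^4}\sum_{i\ne o}\Big(g_i^2+\lambda^2\sum_{j\in C(i)}g_j^2\Big)\le\frac1{1-\lambda^2}\sum_{i\ne o}g_i^2 .$$
Since $\delta/(1-\lambda^2)=\lambda^{-1}$, we conclude that $q(x)\ge0$. ∎

### S5. Proof of Theorem 3

A one-node tree has $M=0$, so consider a tree with an edge. Put $\mu=(1-\alpha)\tau$ and
$$\Phi=(I-\alpha D_\mu^{-1/2}AD_\mu^{-1/2})^{-1},\qquad\Gamma=\operatorname{diag}(\Phi).$$
The matrix $W=(D_\mu-\alpha A)^{-1}D_\tau$ differs from $\Phi$ only by diagonal factors. These cancel in $W_{ij}W_{ji}/(W_{ii}W_{jj})$, so
$$I+M=\Gamma^{-1/2}\Phi\,\Gamma^{-1/2}.\tag{6}$$
Also $f(x)=\alpha x/(1-\alpha x)$.

*Upper bound for $\tau=0$.* Let $r_i=(L^2)_{ii}$. Counting only the walks that return to $i$ at every second step gives
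$$\Gamma_{ii}\ge(1-\alpha^2r_i)^{-1}.\tag{7}$$
The number $\lambda=\lambda_H(\alpha)$ is the positive root of
$$(1-\alpha^2)\lambda^2+\alpha\lambda=1.\tag{8}$$
It is below $1$, because the left side exceeds $1$ at $\lambda=1$. With $u=1-\alpha\lambda$, equation (8) reads $\lambda^{-1}-\lambda=\alpha u$. Lemma 2 and (7) now give
$$I-\alpha L\succeq u\big(I-\alpha^2\operatorname{diag}(L^2)\big)\succeq u\Gamma^{-1}.$$
Hence $\Phi\preceq\Gamma/u$. By (6), $\|M\|\le u^{-1}-1=f(\lambda)$.

*Lower bound for $\tau=0$.* On a star with $k$ leaves, $L^3=L$. So $\Phi=I+aL+bL^2$, where $a=\alpha/(1-\alpha^2)$ and $b=\alpha a$. The diagonal of $\Phi$ is $1+b$ at the center and $1+b/k$ at the leaves.

Restrict $M$ to the span of the center and the uniform unit vector on the leaves. Since $a^2=b(1+b)$, this restriction converges as $k\to\infty$ to
$$\begin{pmatrix}0&\sqrt b\\ \sqrt b&b\end{pmatrix}.$$
Its positive eigenvalue $\sigma$ solves $\sigma^2/(1+\sigma)=b$. By (8),
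$$\frac{f(\lambda)^2}{1+f(\lambda)}=\frac{\alpha^2\lambda^2}{1-\alpha\lambda}=b,$$
so $\sigma=f(\lambda)$. Thus $s=f(\lambda)$ and $\lambda_*=\lambda$.

Equation (8) can be written $\lambda^2=\frac34+(\alpha\lambda-\frac12)^2$. This gives the minimum and its location.

*The case $\tau>0$.* Let $\ell=(1+\mu)^{-1/2}$. Summing $2x_ix_{p(i)}\le x_i^2/\ell+\ell x_{p(i)}^2$ over the edges gives the Bethe Hessian bound $A\preceq\ell D+(\ell^{-1}-\ell)I=\ell D_\mu$. So $\|\Phi\|\le(1-\alpha\ell)^{-1}$. Since $\Gamma\succeq I$, equation (6) gives $s\le f(\ell)$. ∎

### S6. Proof of Theorem 4

Let $a$ and $b$ be the sums of the $c_t$ over odd and even $t$, respectively. On a star with $k$ leaves, $f(L)=aL+bL^2$. The restriction of $M$ to the plane used in S5 is
$$\begin{pmatrix}0&a\\a&b-b/k\end{pmatrix}.$$
Letting $k\to\infty$ gives
$$s\ge\tfrac12\big(b+\sqrt{b^2+4a^2}\big),\quad\text{so}\quad s\ge b\ \text{ and }\ s(s-b)\ge a^2.\tag{9}$$

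(i) Take $f(x)=x+\beta x^2$ and $\sigma=(\beta+\sqrt{\beta^2+4})/2$. Then $\beta=\sigma-\sigma^{-1}$ and $1<\sigma<f(1)$. By (9), it suffices to prove $M\preceq\sigma I$ on every tree with an edge.

Root the tree as in S4, and let $g_i=x_i-\sigma x_{p(i)}$. Expansion gives
$$x'D^{1/2}(\sigma I-M)D^{1/2}x=\sigma^{-1}\sum_{i\ne o}g_i^2-\beta\sum_i\Delta_i,$$
where, with the first sum over ordered pairs,
$$\Delta_i=\frac1{d_i}\sum_{\substack{j,l\sim i\\ j\ne l}}x_jx_l-\sum_{j\in C(i)}x_j^2 .$$
Apply $2x_jx_l\le x_j^2+x_l^2$ to pairs of children. This gives $\Delta_o\le0$ and, for $i\ne o$,
$$\Delta_i\le\frac2{d_i}\sum_{j\in C(i)}x_j(x_{p(i)}-x_j).$$

With $y=x_{p(i)}$ and $z=x_j$,
$$4\sigma^2(\sigma^2-1)z(y-z)\le\big(\sigma^2(y-z)+(\sigma^2-1)z\big)^2=(\sigma g_i+g_j)^2 .$$
Using (4) and summing over $i$,
$$\beta\sum_i\Delta_i\le\frac{\sigma^2-1}{\sigma}\cdot\frac{\sigma^2+1}{2\sigma^2(\sigma^2-1)}\sum_{i\ne o}g_i^2\le\sigma^{-1}\sum_{i\ne o}g_i^2 .$$
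Hence $s=\sigma$.

(ii) We may assume $\lambda=\lambda_*<1$. Then $s=f(\lambda)\le\tilde s:=a\lambda+b\lambda^2$. By (9), $\tilde s\ge b$, which forces $a>0$, and $\tilde s(\tilde s-b)\ge a^2$.

The nonnegative numbers $(1-\lambda^2)(a+b\lambda)$ and $\lambda(\tilde s-b)$ sum to $a$. The arithmetic–geometric mean inequality gives
$$a^2\ge4(1-\lambda^2)\,\tilde s(\tilde s-b)\ge4(1-\lambda^2)a^2 .$$
So $\lambda\ge\sqrt3/2$. Equality forces $s=\tilde s$, which means $c_t=0$ for $t\ge3$. It also forces the two numbers to be equal, which means $b=2a/\sqrt3$. Conversely, part (i) with $\beta=2/\sqrt3$ gives $\lambda_*=\sqrt3/2$.

(iii) Here $M=\Phi-\Gamma$ in the notation of S5. Let $\lambda\in(0,1)$ and $u=1-\alpha\lambda$, and suppose that $\lambda^{-1}-\lambda\le\alpha u^2$. With $v=\alpha^2r_i$, inequality (7) gives
$$\frac1{f(\lambda)+\Gamma_{ii}}\le\frac{u(1-v)}{1-(1-u)v}\le u-u^2v .$$
By Lemma 2,
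$$I-\alpha L\succeq uI-\alpha^2u^2\operatorname{diag}(L^2)\succeq(f(\lambda)I+\Gamma)^{-1}.$$
Inverting gives $M\preceq f(\lambda)I$, so $\lambda_*\le\lambda$.

The supposition holds for $\lambda$ near $1$, so $\lambda_*<1$. It cannot hold strictly at $\lambda_*$, since it would then hold at a smaller value. This proves the left inequality.

For the right inequality, substitute $s=f(\lambda_*)$, $a=\alpha/(1-\alpha^2)$ and $b=\alpha a$ into $s(s-b)\ge a^2$. Clearing denominators gives
$$(1-\lambda_*^2)(1-\alpha^3\lambda_*)\le\alpha\lambda_*(1-\alpha\lambda_*)^2 .$$
In particular $\lambda_*^{-1}-\lambda_*<\alpha(1-\alpha\lambda_*)$. Comparison with (8) shows that $\lambda_*>\lambda_H(\alpha)$. ∎

### S7. Proof of Theorem 5

Write $\rho=\rho_\tau\le1/2$, and let $k$ attain the maximum. For integer $\tau$ this is $k=\tau+2$, which gives the stated formula.

*Lower bound.* Take the rooted tree of depth $h$ in which every node above the last level has $k-1$ children. All degrees are at most $k$. If $j$ is a descendant of $i$ at distance $t$, the direct walks between them give $M_{ij}\ge c_t(k+\tau)^{-t}$.

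Let $x_i=(k-1)^{-\operatorname{depth}(i)/2}$. Then $\|x\|^2=h+1$ and
$$x'Mx\ge2\sum_{t=1}^h(h+1-t)\,c_t\rho^t .$$
Letting $h\to\infty$ gives $s\ge2f(\rho)>f(\rho)$. Hence $\lambda_*>\rho$.

*Sharpness.* We use a degree-normalized form of Massoulié's self-avoiding path matrix [14]. Fix $t$, give weight $1$ to self-avoiding walks of length $t$, and give weight $0$ to all others. Then $f(x)=x^t$ and $M=N$.

On a rooted tree, let $B_{i,p(i)}=L_{i,p(i)}$, and let the other entries of $B$ be zero. A path first ascends and then descends, so
$$M\le\sum_{a=0}^tB^a(B')^{t-a}.$$

The columns of $B^a$ have disjoint supports, so $\|B^a\|$ is the largest column norm. For $a\ge1$, the squared norm of column $v$ is
$$\sum_i\frac1{(d_v+\tau)(d_i+\tau)}\prod_{u\text{ strictly between }v\text{ and }i}\frac1{(d_u+\tau)^2},$$
where $i$ ranges over the descendants of $v$ at distance $a$.

Evaluate this sum from the bottom up. The factor $1/(d_i+\tau)$ is at most $1$. Each intermediate level contributes at most $\max_u(d_u-1)/(d_u+\tau)^2\le\rho^2$. The node $v$ contributes at most $d_v/(d_v+\tau)\le1$. So $\|B^a\|\le\rho^{a-1}$, and this also holds for $a=0$.

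Therefore $s\le(t+1)\rho^{t-2}$, and
$$\lambda_*\le\rho\big((t+1)\rho^{-2}\big)^{1/t}\to\rho\qquad\text{as }t\to\infty .\ ∎$$

### S8. Proof of Remark 2

Each explicit lower bound came from a sequence of stars or of regular trees, with nonnegative test vectors. Let $s^\circ$ be the lower bound on $s$ obtained in this way. By hypothesis, $f(\lambda_K)\le s^\circ-3\zeta$ for some constant $\zeta>0$.

Give such a tree one outgoing edge at its root, and count only the walks inside the tree. For a star rooted at its center, this multiplies each step by $\sqrt{k/(k+1)}$. The limits in S5 and (9) are unchanged. In S7 the root now has degree $k$, which that estimate already allows.

By Lemma 5(b), the largest component thus carries $m\ge n^{3/4}$ disjointly supported unit vectors $\psi$ with $\psi'\hat M\psi\ge s^\circ-\zeta$. The compression of $\hat M$ to their span has trace at least $m(s^\circ-\zeta)$ and norm at most $\bar c$. It therefore has at least $m\zeta/\bar c$ eigenvalues that are at least $s^\circ-2\zeta$. By interlacing, so does the block of $\hat M$ on the largest component.

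Eigenvectors of that block, extended by zero, are eigenvectors of $\hat M$. The last paragraph of S2 now applies. ∎

## References

1. P. Holland, K. Laskey and S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks* 5 (1983).
2. B. Karrer and M. Newman. Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83 (2011).
3. E. Airoldi, D. Blei, S. Fienberg and E. Xing. Mixed membership stochastic blockmodels. *J. Mach. Learn. Res.* 9 (2008).
4. J. Jin, Z. T. Ke and S. Luo. Mixed membership estimation for social networks. arXiv:1708.07852.
5. Y. Zhang, E. Levina and J. Zhu. Detecting overlapping communities in networks using spectral methods. arXiv:1412.3432.
6. B.-Y. Jing, T. Li, N. Ying and X. Yu. Community detection in sparse networks using the symmetrized Laplacian inverse matrix (SLIM). *Statistica Sinica* 32 (2022), 1–22.
7. H. Qing and J. Wang. Estimating mixed-memberships using the symmetric Laplacian inverse matrix. arXiv:2012.09561.
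8. C. Hoffman, M. Kahle and E. Paquette. Spectral gaps of random graphs and applications. arXiv:1201.0425.
9. R. Ducatez and R. Rivier. Spectral gap and embedded trees for the Laplacian of the Erdős–Rényi graph. arXiv:2309.17292.
10. C. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms* 51 (2017). arXiv:1506.00669.
11. L. Dall'Amico, R. Couillet and N. Tremblay. Optimal Laplacian regularization for sparse spectral community detection. arXiv:1912.01419.
12. A. Saade, F. Krzakala and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS* (2014).
13. T. Hashimoto, Y. Sun and T. Jaakkola. From random walks to distances on unweighted graphs. arXiv:1511.00573.
14. L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC* (2014).
15. P. Chebotarev. The walk distances in graphs. *Discrete Appl. Math.* 160 (2012).
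16. J. Jin and Z. T. Ke. A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.
17. U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms* 27 (2005).
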